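\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
A Radial Proof for the Sigmoid-scaled Weak Control Lyapunov-barrier Function and its Application to Multiple Position Constraints
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Pyon and Park on 2nd-order single-input systems with a nonvanishing input gain and a one-sided position constraint.
The theorem states that, on a compact region and under explicit parameter rules, a sigmoid scaling and a constant shift turn a quadratic control Lyapunov function (CLF) into a weak control Lyapunov-barrier function (CLBF) whose nonpositive sublevel set has no stationary point but the origin.
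Our proof rests on one inequality: along rays from the origin, the scaled function grows at least as fast as the CLF.
This excludes other stationary points at once, and the decrease condition is then inherited from the CLF by comparing two signs.
For fully actuated 2nd-order systems on a compact region, the same inequality gives a single weak CLBF for any finite number of linear position constraints that hold strictly at the origin.
\end{abstract}

\section{Introduction}

A controller that works near people or obstacles must reach its target without passing through dangerous states.
Control barrier functions (CBFs) express this {\it safety} requirement as an inequality on the input \cite{wieland,ames}, much as control Lyapunov functions (CLFs) do for stability.

The {\it control Lyapunov-barrier function} (CLBF) of \cite{romdlony} places both requirements in one function, to which Sontag's formula \cite{sontag} can be applied.
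It is commonly built by adding a CBF to a CLF.
This recipe is not directly available for a position constraint of relative degree $2$, since the input does not appear in the derivative of a function of position alone.
For 2nd-order single-input systems, Pyon and Park \cite{pyon} instead multiplied a quadratic CLF by a sigmoidal weight.
They proved that, for suitable parameters, this yields a {\it weak} CLBF, that is, a CLBF on a compact region.

The proof in \cite{pyon} eliminates the velocity on the line where the input has no effect on the CLF.
It then expresses the CLF, a partial derivative and a Lie derivative through the entries and the determinant of the Lyapunov matrix.
An appendix determines the sign of the off-diagonal entry, and the formulas are revisited to locate the stationary points.
In this paper we prove the same theorem, under the same hypotheses, with none of these steps.
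We differentiate the candidate once, in the radial direction, and compare the result with the radial derivative of the CLF.
The Lyapunov matrix is never written out, and the drift derivative of the candidate is never evaluated.
Since the radial inequality does not depend on the dimension, we also apply it to fully actuated systems with several linear position constraints.

We end this section with some related work.
Constraints of high relative degree have been treated by exponential CBFs \cite{nguyen}, by backstepping \cite{taylor}, and by scaling a reciprocal barrier \cite{han}.
Closer to our subject, Wang and Krsti\'c \cite{wang} characterize the decrease condition for functions of a CLF and a CBF, including products, through the admissibility of a scalar weight.
For the sigmoid scaling, checking admissibility would amount to proving the decrease condition itself, and we know of no proof of the theorem other than that in \cite{pyon}.
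Our tools are classical.
Euler's identity is standard for homogeneous Lyapunov functions (see, e.g., \cite{rosier}), and monotonicity along rays is familiar from navigation on star-shaped sets \cite{rimon}.
The construction, the parameter rules and the estimate on the unsafe set are due to \cite{pyon}.

{\it Notations.}
The gradient $\nabla W$ is a row vector, and $\partial_i W := \partial W/\partial x_i$.
Thus $L_FW=\nabla W\,F$ is the Lie derivative along $F$, and $\nabla W(x)\,x$ is the radial derivative.
A function on $\mathbb{R}^N$ is {\it proper} if it tends to $+\infty$ as $\|x\|\to\infty$.

\section{Main Result: Radial Proof for the Sigmoid-scaled CLBF}\label{sec:main}

\subsection{Problem Formulation}

We work in the setting of \cite{pyon}.
The system is
\begin{equation}\label{eq:system}
\dot x_1 = x_2,\qquad \dot x_2 = f(x)+g(x)u,
\end{equation}
with $x=(x_1,x_2)\in\mathbb{R}^2$ and $u\in\mathbb{R}$.
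On a compact set $\mathcal{X}$ containing the origin, $f$ and $g$ are Lipschitz and $g$ does not vanish.
We put $F:=(x_2,f)^\top$ and $G:=(0,g)^\top$.

\begin{definition}{(Weak CLBF, \cite{pyon})}\label{def:weak}
Let $\dot x=F(x)+G(x)u$ be a system on $\mathbb{R}^N$, let $\mathcal{X}$ be compact, and let $\mathcal{D}\subset\mathcal{X}$.
A {\it weak CLBF} with respect to $\mathcal{D}$ is a proper, lower-bounded $C^1$ function $W:\mathbb{R}^N\to\mathbb{R}$ such that
\begin{subequations}\label{eq:weak}
\begin{align}
& W>0 \ \text{ on } \mathcal{D}, \label{eq:weak_a}\\
& L_GW=0 \ \Rightarrow\ L_FW<0 \ \text{ on } \mathcal{X}\setminus(\mathcal{D}\cup\{0\}), \label{eq:weak_b}\\
& \mathcal{U}:=\{x\in\mathcal{X}: W(x)\le 0\}\neq\emptyset. \label{eq:weak_c}
\end{align}
\end{subequations}
$\hfill\square$
\end{definition}

Two assumptions specify the unsafe set and the CLF.

\begin{assumption}\label{asm:unsafe}
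The unsafe set is $\mathcal{D}=\{x\in\mathcal{X}: x_1\le d\}$ for some $d<0$. $\hfill\square$
\end{assumption}

\begin{assumption}\label{asm:clf}
For some $P=P^\top>0$, the function $V(x)=\frac12 x^\top Px$ satisfies $L_FV(x)<0$ at every $x\neq0$ with $L_GV(x)=0$. $\hfill\square$
\end{assumption}

\subsection{Radial Proof of the Weak CLBF Property}

The candidate of \cite{pyon} is
\begin{align}
W(x)&:=\big(1+\theta\sigma(x_1)\big)V(x)-k, \label{eq:W}\\
\sigma(x_1)&:=\frac{1}{1+\exp\big(l(x_1-d-\delta/2)\big)}. \label{eq:sigma}
\end{align}
To choose its parameters, fix a level $v_2$ such that $\{V\le v_2\}$ meets $\mathcal{D}$, and set
\begin{align*}
v_1&:=\min_{x\in\mathcal{D}}V(x), & \gamma&:=\max_{x\in\mathcal{X}}x_1,\\
\sigma_1&:=\sigma(d), & \sigma_2&:=\sigma(d+\delta).
\end{align*}
Since $\mathcal{D}$ is compact and omits the origin, $0<v_1\le v_2$.
The rules (12)--(15) of \cite{pyon} are
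\begin{subequations}\label{eq:rules}
\begin{align}
& l>0,\quad l\gamma\le 2, \label{eq:l}\\
& \delta>\frac{2}{l}\ln\frac{v_2}{v_1}, \label{eq:delta}\\
& \theta>\frac{v_2-v_1}{\sigma_1v_1-\sigma_2v_2}, \label{eq:theta}\\
& k=(1+\theta\sigma_2)v_2. \label{eq:k}
\end{align}
\end{subequations}
The denominator in \eqref{eq:theta} is positive, because $\sigma_1/\sigma_2=e^{l\delta/2}>v_2/v_1$ by \eqref{eq:sigma} and \eqref{eq:delta}.
In particular, $\theta>0$ and $k>0$.

We can now state the theorem \cite[Theorem~1]{pyon}.
Its last assertion is made there for $\mathcal{U}$, and here for the whole of $\mathcal{X}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:unsafe} and \ref{asm:clf} and the rules \eqref{eq:rules}, the function $W$ in \eqref{eq:W} is a weak CLBF for \eqref{eq:system} with respect to $\mathcal{D}$.
Moreover, the origin is the only stationary point of $W$ in $\mathcal{X}$, and hence in $\mathcal{U}$. $\hfill\square$
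\end{theorem}

\begin{proof}
The function $W$ is smooth, and it is proper and lower-bounded because $W\ge V-k$.
Euler's identity $\nabla V\,x=2V$ and the relation $\sigma'=-l\sigma(1-\sigma)$ give
\begin{equation}\label{eq:euler}
\nabla W\,x=\nabla V\,x+\theta\sigma V\big[\,2-(1-\sigma)\,l x_1\big].
\end{equation}
On $\mathcal{X}$ the bracket is positive, since $lx_1\le2$ and $0<1-\sigma<1$.
Hence
\begin{equation}\label{eq:radial}
\nabla W\,x\ \ge\ \nabla V\,x\ >\ 0\quad\text{on }\mathcal{X}\setminus\{0\}.
\end{equation}

{\it (Condition~\eqref{eq:weak_a})}
On $\mathcal{D}$ we have $\sigma\ge\sigma_1$ and $V\ge v_1$, so
\[
W+k\ \ge\ (1+\theta\sigma_1)v_1\ >\ (1+\theta\sigma_2)v_2\ =\ k .
\]
The strict inequality is \eqref{eq:theta} with its denominator cleared.

{\it (Condition~\eqref{eq:weak_b})}
Let $x\in\mathcal{X}\setminus\{0\}$ satisfy $L_GW=g\,\partial_2W=0$.
As $g\ne0$ and $\partial_2W=(1+\theta\sigma)\partial_2V$, both $\partial_2W$ and $\partial_2V$ vanish at $x$.
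Then \eqref{eq:radial} says that $x_1\partial_1W$ and $x_1\partial_1V$ are positive, so $\partial_1W$ and $\partial_1V$ have the same sign.
Therefore $L_FW=x_2\partial_1W$ has the sign of $L_FV=x_2\partial_1V$, which is negative by Assumption~\ref{asm:clf}.

{\it (Condition~\eqref{eq:weak_c})}
The origin lies in $\mathcal{U}$, as $W(0)=-k$.

{\it (Stationary points)}
The origin minimizes $W$, and \eqref{eq:radial} shows that $\nabla W\neq0$ elsewhere in $\mathcal{X}$.
\end{proof}

\begin{remark}
The bracket in \eqref{eq:euler} is twice the quantity in \cite[(18)]{pyon}, where it emerges at the end of the computation on the line $\partial_2V=0$.
Identity \eqref{eq:euler} obtains it directly and explains the rule $l\gamma\le2$: the constant $2$ is the degree of $V$, and the rule keeps the decay of $\sigma$ along a ray from outweighing the growth of $V$. $\hfill\square$
\end{remark}

\begin{remark}
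The proof hardly uses the quadratic form of $V$.
Let $V$ be any proper, positive definite $C^1$ function that satisfies the implication in Assumption~\ref{asm:clf}, and suppose that $\nabla V\,x\ge\rho V$ on $\mathcal{X}$ for some $\rho>0$.
(If $V$ is convex, one can take $\rho=1$.)
Replace $l\gamma\le2$ by $l\gamma\le\rho$.
Then, on $\mathcal{X}$,
\[
\nabla W\,x-\nabla V\,x\ \ge\ \theta\sigma V\big[\rho-(1-\sigma)lx_1\big]\ \ge\ 0 .
\]
Thus \eqref{eq:radial} still holds, and Theorem~\ref{thm:main} follows for this $V$ with no further change. $\hfill\square$
\end{remark}

\section{Application: A Single Weak CLBF for Constrained MIMO Systems}

For multi-input multi-output (MIMO) systems with $n$ degrees of freedom, \cite[Section~III-A]{pyon} takes $m\le n$ linearly independent constraints, decouples the dynamics, and builds one CLBF per constraint.
In this section the radial inequality is used to build one function for all the constraints, whatever their number.

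Consider \eqref{eq:system} with $x_1,x_2,u\in\mathbb{R}^n$.
Let $\mathcal{X}\subset\mathbb{R}^{2n}$ be compact with $0\in\mathcal{X}$, and let $g(x)\in\mathbb{R}^{n\times n}$ be invertible on $\mathcal{X}$.
Given $C_i\in\mathbb{R}^{1\times n}$ and $d_i<0$, suppose that the unsafe set
\begin{equation}\label{eq:D_mimo}
\mathcal{D}:=\bigcup_{i=1}^m\{x\in\mathcal{X}: C_ix_1\le d_i\}
\end{equation}
is nonempty.
For any $Q=Q^\top>0$ and $c>0$, take the positive definite quadratic form
\[
V(x):=\tfrac12x_1^\top Qx_1+\tfrac12\|x_2+cx_1\|^2 ,
\]
and define
\begin{align}
W(x)&:=\Big(1+\theta\sum_{i=1}^m s_i(x_1)\Big)V(x)-k, \label{eq:W_mimo}\\
s_i(x_1)&:=\frac{1}{1+\exp\big(l(C_ix_1-d_i-\delta/2)\big)}. \notag
\end{align}
Put $v_1:=\min_{\mathcal{D}}V>0$ and $\gamma:=\max_i\max_{x\in\mathcal{X}}C_ix_1$, and fix $v_2\ge v_1$.
As before, $\sigma_1=(1+e^{-l\delta/2})^{-1}$ and $\sigma_2=(1+e^{l\delta/2})^{-1}$.
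The parameters are chosen so that
\begin{equation}\label{eq:rules_mimo}
\begin{gathered}
l>0,\quad l\gamma\le2,\quad \delta>\frac2l\ln\frac{mv_2}{v_1},\\
\theta>\frac{v_2-v_1}{\sigma_1v_1-m\sigma_2v_2},\quad k=(1+m\theta\sigma_2)v_2 .
\end{gathered}
\end{equation}
The denominator is positive because $\sigma_1/\sigma_2=e^{l\delta/2}>mv_2/v_1$, so $\theta>0$ and $k>0$.

\begin{theorem}\label{thm:mimo}
In the setting of this section and under \eqref{eq:rules_mimo}, the function $W$ in \eqref{eq:W_mimo} is a weak CLBF with respect to the set \eqref{eq:D_mimo}.
Its only stationary point in $\mathcal{X}$ is the origin. $\hfill\square$
\end{theorem}

\begin{proof}
Again $W$ is smooth, $W\ge V-k$, and $W(0)=-k<0$.
So $W$ is proper and lower-bounded, is minimized at the origin, and satisfies \eqref{eq:weak_c}.
Since $lC_ix_1\le2$ on $\mathcal{X}$, there we have
\begin{equation}\label{eq:radial_mimo}
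\nabla W\,x=2V+\theta V\sum_{i=1}^m s_i\big[2-(1-s_i)\,lC_ix_1\big]\ge2V,
\end{equation}
which excludes any other stationary point in $\mathcal{X}$.

{\it (Condition~\eqref{eq:weak_a})}
At a point of $\mathcal{D}$, some $s_i$ is at least $\sigma_1$ and the others are positive.
Hence $W+k\ge(1+\theta\sigma_1)v_1>k$ by \eqref{eq:rules_mimo}.

{\it (Condition~\eqref{eq:weak_b})}
Let $x\in\mathcal{X}\setminus\{0\}$ satisfy $L_GW=\partial_2W\,g=0$.
Since $g$ is invertible, $\partial_2W=0$.
But $\partial_2W$ is a positive multiple of $(x_2+cx_1)^\top$, so $x_2=-cx_1$.
By \eqref{eq:radial_mimo},
\[
L_FW=\partial_1W\,x_2=-c\,\nabla W\,x\le-2cV<0 ,
\]
as required.
\end{proof}

Both theorems concern the function $W$ on $\mathcal{X}$.
Conclusions about closed-loop trajectories additionally require a feedback law and an argument that the state stays in $\mathcal{X}$, and these are not treated here.

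\section{Conclusion}

We proved the theorem of Pyon and Park from one inequality between radial derivatives.
On a compact region, their slope rule makes the scaled function grow along rays at least as fast as the CLF, and both the decrease condition and the uniqueness of the stationary point follow from this.
For fully actuated 2nd-order systems, the same inequality gave one weak CLBF for finitely many linear position constraints that hold strictly at the origin.
Constraints of relative degree $3$ or more lie outside this argument and are left for future work.

\end{document}
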